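# Finite-Dimensional H^∞ Adaptive Filters for Analytic Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear models, the LMS algorithm attains the optimal energy gain of one from the disturbances to the prediction errors, and it does so with a fixed amount of memory. For general nonlinear models, the known filters with a global guarantee of this kind are infinite-dimensional. We show that finite memory suffices for every gain above one. Let the model be real analytic in its $n$ weights and its input, both ranging over compact sets. For each $\epsilon\in(0,1/2]$ we construct a time-invariant, piecewise analytic recursion with $O(\log^{n+1}(1/\epsilon))$ real states whose energy gain is at most $1+\epsilon$. The guarantee holds for all admissible weights and input sequences, all disturbances and all horizons, without convexity or excitation. As with LMS, the parameter $\mu$ that weights the initial error must lie below a threshold, which depends on the model but not on $\epsilon$. The result covers neural networks of any fixed architecture with analytic activations and bounded weights and inputs. The model-dependent constants come from compactness arguments and are not explicit.

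## 1 Introduction

An adaptive filter has to run indefinitely in a fixed amount of memory, and it has to tolerate disturbances about which little is known. For linear models the LMS algorithm meets both demands. Hassibi, Sayed and Kailath [1] proved that, for a small enough learning rate, its prediction error energy is at most the disturbance energy plus a term proportional to the squared initial weight error. For exciting inputs, no estimator has a smaller gain.

The closing remarks of [1] turn to nonlinear models such as neural networks, and there the two demands come apart. Backpropagation has finite memory, but its H^∞ analysis is only local [2]. The globally optimal estimators of Hassibi and Kailath [3] need all past weight estimates, and [1] singles out this infinite dimension as their drawback. It is therefore natural to ask whether the robustness of LMS is available at all to a finite-dimensional filter once the model is nonlinear.

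Later work relaxes one demand or the other. Bounds for a single neuron are known for a loss matched to its activation [4]. Azizan and Hassibi [5] prove a global minimax property of mirror descent for nonlinear models, but they replace the prediction error energy by a Bregman-type expression that can be negative. Kernel LMS [6] has a memory that grows with time. Regret bounds for analytic classes [7], and horizon-free bounds for noiseless regression [8], place no limit on memory.

In this paper we answer the question for every real-analytic model with compact weight and input sets. We prove that there is a $\mu_0>0$, depending only on the model and the initial guess $w_0$, with the following property. For each $\epsilon\in(0,1/2]$, some recursion with $O(\log^{n+1}(1/\epsilon))$ states has prediction errors $e_i$ satisfying

$$\sum_{i<T}e_i^2\le(1+\epsilon)\Big(\mu_0^{-1}|w-w_0|^2+\sum_{i<T}v_i^2\Big)$$

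for every admissible weight vector $w$ and input sequence, every disturbance $v$ and every horizon $T$. To our knowledge, it was not known whether a finite-dimensional filter could have even a *finite* global gain on arbitrary inputs for general sigmoidal networks with a hidden layer.

The main difficulty is that an approximation error of fixed size, however small, has infinite energy over an infinite horizon. We therefore do not approximate the model. We view each prediction error as an analytic function of the unknown weights and divide it exactly by finitely many stored functions, called *pivots*. Only the quotients are approximated. The pivots are renewed so that their energy is bounded by that of the past errors, at every weight vector at once. The approximation error then becomes a small fraction of the prediction error, and it can be absorbed in the gain.

Several tools are borrowed. The division is that of Grauert and Hironaka (see [9]), and the normalization of remainders follows a device of Denef and van den Dries [10]. Predictions are chosen by the defensive forecasting rule of Vovk, Takemura and Shafer [11]. Carathéodory's theorem was used to compress least-squares data in [12]. A recursive reduction of dimension gives horizon-independent memory for certain geometric streaming problems in [13].

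Secs. 2 and 3 describe the model and state the problem. Sec. 4 develops the pivot method for a general analytic kernel, and Sec. 5 derives the main result from it. Sec. 6 gives an example and discusses the limitations. Secs. 7 and 8 contain further consequences and the conclusion. The Appendix proves the division theorem used in Sec. 4.

## 2 Nonlinear Adaptive Filtering

We observe real numbers

$$d_i=f(w,x_i)+v_i,\qquad i\ge0, \tag{1}$$

where $w\in W$ is unknown, $x_i\in X$ is the input, and $v_i$ is an arbitrary disturbance that includes any modelling error. Throughout, $W\subset\mathbb R^n$ is compact, $X$ is a compact subset of a Euclidean space, and $f$ is real analytic on a neighbourhood of $W\times X$. After enlarging $X$ slightly, we may take it to be a finite union of closed boxes. An initial guess $w_0\in W$ is given.

These assumptions cover feedforward networks of any fixed depth and width built from tanh, logistic, softplus, Gaussian or softmax units, with bounded weights and inputs.

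At time $i$ the filter sees $x_i$, outputs a prediction $\hat z_i$, and then receives $d_i$. As in [1], the error is measured against the uncorrupted output:

$$e_i=f(w,x_i)-\hat z_i .$$

For a sequence $a$ and a horizon $T$ we write $\|a\|^2=\sum_{i<T}a_i^2$. A subscript on the norm restricts the sum to a set of times.

### 2.1 Gradient-Based Methods

Backpropagation moves a weight estimate along the instantaneous gradient, and it need not have a finite global gain. For example, if $f(w,x)=w_2\tanh(w_1x)$ and the initial guess is the origin, the estimate never moves. A constant input with $f(w,x)\ne0$ then produces infinite error energy without any disturbance.

### 2.2 Feature-Based Methods

One may instead run LMS on finitely many continuous features of $x$, such as monomials. Suppose that $f(w,\cdot)$ has uniform distance $b>0$ from their span. Whatever the current coefficients are, some input produces an error of at least $b$. The gain is again infinite. Adding features lowers $b$, but does not change this conclusion as long as $b>0$.

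## 3 The H^∞ Problem with Finite Memory

**Definition 1 (Energy Gain)** *For $\mu>0$, the energy gain $\gamma_\mu^2$ of a filter is the least number such that*

$$\|e\|^2\le\gamma_\mu^2\big(\mu^{-1}|w-w_0|^2+\|v\|^2\big) \tag{2}$$

*for all $w\in W$, all input sequences in $X$, all disturbances and all $T$.*

Thus $\gamma_\mu$ is the H^∞ norm of [1], taken in the worst case over the inputs.

Counting states is meaningful only under a regularity condition, since an arbitrary map can pack the whole past into one real number. We call a map *tame* if it is globally subanalytic, and we use the following standard facts [14].

- Semialgebraic maps are tame. So is the restriction to a closed box of a function analytic near that box.
- Tameness is preserved by composition and by first-order definitions, such as taking a least zero.
- A tame map is analytic on each piece of a finite partition of its domain. No tame map sends $\mathbb R^{m+1}$ injectively into $\mathbb R^m$.

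**Definition 2 (Finite-Dimensional Filter)** *A filter of order $m$ is a recursion*

$$\hat z_i=\Psi(\sigma_i,x_i),\qquad \sigma_{i+1}=\Phi(\sigma_i,x_i,d_i),\qquad \sigma_i\in\mathbb R^m,$$

*with a fixed initial state and with tame maps $\Psi,\Phi$ that do not depend on time.*

**Problem 1 (Finite-Dimensional H^∞ Adaptive Filtering)** *For small $\mu$, find the infimum of $\gamma_\mu^2$ over all filters of finite order, and construct filters that approach it.*

## 4 Analytic Kernels and Pivots

We first solve a more general problem. Let $\Omega$ be a compact subset of a real-analytic manifold of dimension $N\ge1$, and let $Z=X\times[-1,1]$. Let $G(\omega,z)$ be real analytic near $\Omega\times Z$. The example to keep in mind is $\omega=w$, $z=(x,\zeta)$ and $G=f(w,x)-\zeta$, which is the error of the prediction $\zeta$.

In this section $C$ denotes constants that depend only on $G$, $\Omega$ and $Z$. For a power series $Q$ in $\omega$, we write $\|Q\|_1$ for the sum of the absolute values of its coefficients. In a rooted forest, $\kappa\prec\nu$ means that $\kappa$ is a strict ancestor of $\nu$, and $\kappa\preceq\nu$ also allows equality.

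### 4.1 The Pivot Decomposition

**Theorem 1 (Pivot Decomposition)** *Every point of $\Omega$ is the centre of an analytic chart, containing the cube $|\omega|_\infty\le1$, for which there is a finite forest with the following properties. Each node $\nu$ carries a closed box $\Xi_\nu$ and a bounded function $P_\nu(\omega,\xi)$ on the cube times $\Xi_\nu$. Each $z\in Z$ and each choice of pivots $\pi_\nu\in\Xi_\nu$ determine weights $c_\nu\ge0$, points $\xi_\nu\in\Xi_\nu$ and power series $Q_\nu$. With*

$$p_\nu=P_\nu(\omega,\pi_\nu),\qquad g_\nu=c_\nu P_\nu(\omega,\xi_\nu),$$

*we have, throughout the cube,*

$$c_\nu\le C,\qquad c_\nu\le Cc_\kappa\ \ (\kappa\preceq\nu),\qquad \|Q_\nu\|_1\le Cc_\nu, \tag{3}$$

$$G(\omega,z)=\sum_\nu Q_\nu(\omega)p_\nu, \tag{4}$$

$$|g_\nu|\le|G(\omega,z)|+C\sum_{\kappa\prec\nu}c_\kappa|p_\kappa|, \tag{5}$$

$$\Big|g_\nu-\sum_{\kappa\succeq\nu}Q_\kappa(\omega)p_\kappa\Big|\le Cc_\nu\sum_{\kappa\prec\nu}|p_\kappa|. \tag{6}$$

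*The weights $c_\nu$, the points $\xi_\nu$ and each coefficient of $Q_\nu$ are tame functions of $z$ and the pivots. The coefficients of $Q_\nu$ are continuous in $z$.*

The proof is in the Appendix. Informally, node $\nu$ receives the function $g_\nu$, divides it by its own pivot and those of its ancestors, and shares the remainder among its children. The leaves have no remainder.

On the smaller cube $U=\{|\omega|_\infty<1/2\}$, the truncation $Q^{<k}_\nu$ to total degree less than $k$ satisfies

$$|Q_\nu(\omega)-Q_\nu^{<k}(\omega)|\le C2^{-k}c_\nu . \tag{7}$$

Finitely many such cubes cover $\Omega$. We run their forests in parallel.

### 4.2 Choosing the Pivots

Fix one forest and an arbitrary sequence $z_0,z_1,\ldots$ in $Z$. A second subscript $i$ marks the quantities of Theorem 1 at time $i$.

Let $M=4^k$, where $k$ is large enough that $c_\nu^2\le M$ always holds. Each node divides time into its own *epochs*. The *mass* of an epoch of $\nu$ is the sum of $c_{\nu,i}^2$ over that epoch. The epoch ends with the first sample at which its mass reaches $M$, so every epoch has mass at most $2M$. The pivot $\pi_\nu$ starts at the centre of $\Xi_\nu$ and changes only between epochs of $\nu$.

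There is an integer $J$, independent of $k$, such that

$$\text{if }\kappa\preceq\nu,\text{ then an epoch of }\kappa\text{ meets at most }J\text{ epochs of }\nu. \tag{8}$$

Indeed, by (3), node $\nu$ receives mass at most $2C^2M$ during an epoch of $\kappa$.

We now describe how $\nu$ chooses its next pivot during an epoch $B$. Let $l\ge1$ be an integer, to be fixed independently of $k$. For $i\in B$, form a vector $\psi_i$ with one block for each pair $(\kappa,j)$, where $\kappa\succeq\nu$ and $1\le j\le J$. If $i$ lies in the $j$th epoch of $\kappa$ that meets $B$, this block lists $c_{\kappa,i}$ and the coefficients of $Q^{<l}_{\kappa,i}$. Otherwise the block is zero. After padding with zeros, the vectors at all nodes have a common dimension $N_l\le Cl^N$.

The node keeps a list of at most $N_l^2$ triples $(t_i,\psi_i,\xi_{\nu,i})$, with $t_i\ge0$, such that

$$\sum_{\text{list}}t_i\psi_i\psi_i^T=\sum_{i\in B\text{ so far}}\psi_i\psi_i^T . \tag{9}$$

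Each new sample is appended with $t_i=1$. If the list becomes too long, its matrices $\psi_i\psi_i^T$ are linearly dependent. We then move the $t_i$ along a dependence until the first of them vanishes, and delete that entry.

At the end of the epoch, let $i^*$ be the first entry that maximizes $t_ic_{\nu,i}^2$. The new pivot is $\xi_{\nu,i^*}$, and the list is emptied.

This procedure is tame, and the number of registers it uses does not depend on $k$ or on time. It also makes no reference to $\omega$, yet it controls the pivots at every $\omega\in U$. To state this, put

$$\Pi_\nu^2=M\sum_\pi P_\nu(\omega,\pi)^2,\qquad \Pi=\sum_\nu\Pi_\nu .$$

The first sum runs over the successive pivots of $\nu$ adopted by time $T$, including the initial one. Since an epoch has mass at most $2M$,

$$\sum_{i<T}c_{\nu,i}^2p_{\nu,i}^2\le2\Pi_\nu^2 . \tag{10}$$

Write $\|G\|^2=\sum_{i<T}G(\omega,z_i)^2$.

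**Lemma 1 (Energy of the Pivots)** *The integer $l$ can be chosen so that, for all large $k$, all sequences in $Z$, all $T$ and all $\omega\in U$,*

$$\Pi\le C\big(2^k+\|G\|\big).$$

**Proof:** Until $l$ is fixed in the last step, the constants do not depend on $l$.

Consider a completed epoch $B$ of $\nu$. One coordinate of $\psi_i$ is $c_{\nu,i}$, so (9) gives $t_{i^*}c_{\nu,i^*}^2\ge M/N_l^2$. For every linear functional $\ell$, (9) also gives $t_{i^*}\ell(\psi_{i^*})^2\le\|\ell(\psi)\|_B^2$. Hence

$$\frac{\sqrt M}{c_{\nu,i^*}}\,|\ell(\psi_{i^*})|\le N_l\|\ell(\psi)\|_B . \tag{11}$$

Fix $\omega\in U$. Each block of $\psi_i$ belongs to a single pivot. There are therefore linear functionals $\ell_1,\ell_2$ such that, for all $i\in B$,

$$\ell_1(\psi_i)=\sum_{\kappa\succeq\nu}Q^{<l}_{\kappa,i}(\omega)p_{\kappa,i},\qquad \ell_2(\psi_i)=\sum_{\kappa\succeq\nu}c_{\kappa,i}|p_{\kappa,i}|.$$

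Let $A_i=\sum_{\kappa\prec\nu}|p_{\kappa,i}|$. By (6) and (7),

$$|g_{\nu,i}-\ell_1(\psi_i)|\le Cc_{\nu,i}A_i+C2^{-l}\ell_2(\psi_i). \tag{12}$$

Apply (12) at $i^*$, then (11) to both functionals, and then (12) on all of $B$. The new pivot satisfies

$$\sqrt M\,|P_\nu(\omega,\xi_{\nu,i^*})|\le CN_l\Big(\|g_\nu\|_B+\|c_\nu A\|_B+2^{-l}\|\ell_2(\psi)\|_B\Big)+C\sqrt M A_{i^*}. \tag{13}$$

We take the Euclidean norm of (13) over the completed epochs of $\nu$. Write $\Pi_{\prec\nu}=\sum_{\kappa\prec\nu}\Pi_\kappa$. The four terms are bounded as follows.

(i) By (5) and (10), $\|g_\nu\|\le\|G\|+C\Pi_{\prec\nu}$.

(ii) By (3) and (10), $\|c_\nu A\|\le C\Pi_{\prec\nu}$.

(iii) By (10), the terms $\|\ell_2(\psi)\|_B$ have Euclidean norm at most $\sqrt2\,\Pi$.

(iv) By (8), an epoch of an ancestor contains at most $J$ of the selected times $i^*$. So the terms $\sqrt M A_{i^*}$ have Euclidean norm at most $\sqrt J\,\Pi_{\prec\nu}$.

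The initial pivot contributes at most $C\sqrt M=C2^k$. Thus

$$\Pi_\nu\le CN_l\big(2^k+\|G\|+2^{-l}\Pi+\Pi_{\prec\nu}\big).$$

If the forest has $h$ levels, induction from the roots gives

$$\Pi\le(CN_l)^h\big(2^k+\|G\|+2^{-l}\Pi\big).$$

Since $N_l$ grows only polynomially, we can fix $l$ with $(CN_l)^h2^{-l}\le1/2$. As $\Pi$ is finite, the last term can be absorbed on the left. ∎

### 4.3 Decorrelation with Finite Memory

We next choose predictions whose residuals are nearly uncorrelated with every section of the kernel.

**Theorem 2 (Decorrelation)** *There is a constant $C_0>0$ with the following property. For every sufficiently large integer $k$, there is a filter of order at most $Ck^N$ that sees $x_i\in X$, outputs $\zeta_i\in[-1,1]$, and then receives $y_i\in[-1,1]$. With $z_i=(x_i,\zeta_i)$, it satisfies*

$$\Big|\sum_{i<T}(y_i-\zeta_i)\,G(\omega,z_i)\Big|\le C_0\|y-\zeta\|\big(1+2^{-k}\|G\|\big) \tag{14}$$

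*for all such sequences $\{x_i\},\{y_i\}$, all $T$ and all $\omega\in\Omega$.*

**Proof:** Run the procedure of Sec. 4.2 on $\{z_i\}$ in every forest. For the current pivots, let $\phi_\nu(z)$ be the coefficient vector of $Q^{<k}_\nu$. It has at most $k^N$ entries, it is continuous in $z$, and $|\phi_\nu(z)|\le C$.

Each node keeps an accumulator $u_\nu$, which is set to zero at the start of each of its epochs. It is updated by the LMS-type rule

$$u_\nu\leftarrow u_\nu+(y_i-\zeta_i)\,\phi_\nu(z_i). \tag{15}$$

To choose $\zeta_i$, form the continuous function

$$S(\zeta)=\sum_\nu u_\nu^T\phi_\nu(x_i,\zeta),$$

where the sum runs over all forests. If $S(1)\ge0$, take $\zeta_i=1$. Otherwise, if $S(-1)\le0$, take $\zeta_i=-1$. In the remaining case take the least zero of $S$. In every case $(y_i-\zeta_i)S(\zeta_i)\le0$ for all $y_i\in[-1,1]$. The resulting recursion is tame and has order at most $Ck^N$.

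Let $u_{\nu,B}$ be the value of the accumulator at the end of the epoch $B$, or at time $T$ if $B$ is unfinished. The update (15) increases $\sum_{\nu,B}|u_{\nu,B}|^2$ by

$$2(y_i-\zeta_i)S(\zeta_i)+(y_i-\zeta_i)^2\sum_\nu|\phi_\nu(z_i)|^2 .$$

The first term is nonpositive, so

$$\sum_{\nu,B}|u_{\nu,B}|^2\le C\|y-\zeta\|^2. \tag{16}$$

Given $\omega$, choose a forest whose cube $U$ contains it. Let $\mathbf m$ be the vector of monomials in $\omega$ of degree less than $k$, so that $|\mathbf m|^2\le(4/3)^N$. Let $p_{\nu,B}$ be the value of $p_\nu$ during $B$. By (4), the sum in (14) equals

$$\sum_{\nu,B}p_{\nu,B}\,\mathbf m^Tu_{\nu,B}+\sum_\nu\sum_{i<T}(y_i-\zeta_i)\big(Q_{\nu,i}-Q^{<k}_{\nu,i}\big)(\omega)\,p_{\nu,i}.$$

By Cauchy–Schwarz and (16), the first term has modulus at most $C\|y-\zeta\|\,\Pi/\sqrt M$. By (7) and (10), the second has modulus at most $C2^{-k}\|y-\zeta\|\,\Pi$. Since $\sqrt M=2^k$, Lemma 1 gives (14). ∎

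## 5 Main Result

We can now solve Problem 1.

**Theorem 3 (Finite-Dimensional H^∞ Filters)** *Consider the model (1), with $W\subset\mathbb R^n$ and $X$ compact, $f$ real analytic near $W\times X$, and $w_0\in W$. There are constants $\mu_0>0$ and $C$, depending only on these data, with the following property. For every $\epsilon\in(0,1/2]$ there is a filter of order at most $C\log^{n+1}(1/\epsilon)$ with*

$$\gamma_\mu^2\le1+\epsilon\qquad\text{for all }0<\mu\le\mu_0 .$$

*If $f(w,\cdot)\ne f(w_0,\cdot)$ for some $w\in W$, then no causal estimator has $\gamma_\mu^2<1$. In that case the infimum in Problem 1 equals one for all $\mu\le\mu_0$.*

The lower bound is the argument of [1]. An estimator with finite gain must output $f(w_0,x_i)$ when it is fed $d_i=f(w_0,x_i)$, because the right side of (2) then vanishes at $w_0$. The same data arise from any other $w$, with $v_i=-e_i$. For a constant input with $f(w,x)\ne f(w_0,x)$ we get $\|e\|=\|v\|\to\infty$, so $\gamma_\mu^2\ge1$.

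For the upper bound, a direct use of Theorem 2 would leave an additive constant that does not vanish as $w\to w_0$. We remove it by confining the predictions to a band around $f(w_0,x_i)$, and widening the band only when the data require it.

**Proof of Theorem 3:** Write $w=w_0+sb$ with $s=|w-w_0|$ and $|b|=1$. The quotient

$$\Delta(s,b,x)=\frac{f(w_0+sb,x)-f(w_0,x)}{s}$$

extends analytically across $s=0$. The set

$$\Omega=\{(a,s,b):\ 0\le a\le1,\ s\ge0,\ |b|=1,\ w_0+sb\in W\}$$

is a compact subset of an analytic manifold of dimension $N=n+1$. Let $L$ be the maximum of $|\Delta|$ over $\Omega\times X$. Apply Theorem 2 to

$$G\big((a,s,b),(x,\zeta)\big)=a\Delta(s,b,x)-(1-a)\zeta,$$

and put $K=64C_0^2$.

*The filter.* Time is divided into phases $j=0,1,\ldots$ with radii $\delta_j$, where $\delta_0=0$. In a phase of radius $\delta>0$ we run a fresh copy of the filter of Theorem 2. Its target $y_i$ is $(d_i-f(w_0,x_i))/\delta$, clipped to $[-1,1]$. We predict

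$$\hat z_i=f(w_0,x_i)+\delta\zeta_i$$

and put $r_i=\delta(y_i-\zeta_i)$. When $\delta=0$ we predict $f(w_0,x_i)$ and put $r_i=0$. In both cases the amount removed by clipping is

$$o_i=\big(|d_i-f(w_0,x_i)|-\delta\big)_+ .$$

Let $D_j$ be the running sum of $r_i^2+o_i^2+2\delta_jo_i$ over phase $j$. The phase ends with the first sample at which $D_j>K\delta_j^2$, and the next radius is

$$\delta_{j+1}=2\sqrt{D_j/K}.$$

This adds two registers and preserves tameness.

*One phase.* Fix $w$ and $T$, and cut the last phase off at time $T$. Write $\|\cdot\|_j$ for the norm over phase $j$. If $\delta_j>0$, then $e_i=(s+\delta_j)G(\omega,z_i)$ throughout the phase, where $\omega=(s/(s+\delta_j),s,b)$. Hence (14) gives

$$\sum_{\text{phase }j}r_ie_i\le C_0\sqrt{D_j}\,\big(s+\delta_j+2^{-k}\|e\|_j\big). \tag{17}$$

This also holds when $\delta_j=0$, since the left side is then zero.

Next, $v_i=(r_i-e_i)\pm o_i$, where the sign is that of $d_i-f(w_0,x_i)$. If $o_i>0$, then with the same sign $\pm(r_i-e_i)\ge\delta_j-Ls$. Therefore

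$$v_i^2\ge(r_i-e_i)^2+o_i^2+2o_i(\delta_j-Ls),$$

which rearranges to

$$e_i^2-v_i^2\le2r_ie_i-\big(r_i^2+o_i^2+2\delta_jo_i\big)+2Ls\,o_i . \tag{18}$$

By the stopping rule, the $o_i$ before the last sample of the phase sum to at most $K\delta_j/2$. The last one is at most $\sqrt{D_j}$. Now sum (18) over the phase and use (17), together with

$$2C_0\sqrt{D_j}\,\delta_j\le\tfrac14D_j+4C_0^2\delta_j^2,\qquad 2C_0\sqrt{D_j}\,2^{-k}\|e\|_j\le\tfrac14D_j+4C_0^24^{-k}\|e\|_j^2 .$$

With $D_{-1}=0$, we have $4C_0^2\delta_j^2=D_{j-1}/4$ and $K\delta_j=16C_0\sqrt{D_{j-1}}$. The result is

$$\big(1-4C_0^24^{-k}\big)\|e\|_j^2-\|v\|_j^2\le\tfrac14D_{j-1}-\tfrac12D_j+2(C_0+L)s\sqrt{D_j}+16C_0Ls\sqrt{D_{j-1}} . \tag{19}$$

*All phases.* Let $D=\sum_jD_j$. Every completed phase has $D_j>K\delta_j^2=4D_{j-1}$, so $\sum_j\sqrt{D_j}\le3\sqrt D$. Put $C_1=6(C_0+L+8C_0L)$. Summing (19) gives

$$\big(1-4C_0^24^{-k}\big)\|e\|^2-\|v\|^2\le C_1s\sqrt D-\tfrac14D\le C_1^2s^2 .$$

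Set $\mu_0=C_1^{-2}$, which does not depend on $k$. Take the least $k$ allowed by Theorem 2 for which $4C_0^24^{-k}\le\epsilon/2$. Then

$$\|e\|^2\le(1+\epsilon)\big(\mu_0^{-1}|w-w_0|^2+\|v\|^2\big),$$

and the order is $O(k^{n+1})=O(\log^{n+1}(1/\epsilon))$. ∎

Because the bound holds for every sequence, it remains valid when the inputs and disturbances depend on the filter's earlier predictions.

## 6 An Illustrative Example

To see the forest of Theorem 1 in a simple case, take $f(w,x)=w_2+e^{w_1x}$ and $G=f-\zeta$, near $w=0$ and $(x,\zeta)=(0,1)$. The root stores an earlier pair $(x',\zeta')$. Division by this pivot is a subtraction:

$$G(w,x,\zeta)=G(w,x',\zeta')+(\zeta'-\zeta)+(x-x')\,w_1E,\qquad E=\int_0^1e^{w_1(x'+t(x-x'))}\,dt .$$

The remainder no longer involves $w_2$. It equals $c\,(\theta_0+\theta_1w_1E)$, where $c$ is the distance from $(x,\zeta)$ to $(x',\zeta')$ and $(\theta_0,\theta_1)$ is a unit vector.

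At a child where $\theta_0$ stays away from zero, the pivot does not vanish near $w=0$, and the next division is exact. At a child where $\theta_0$ is near zero, the next division leaves a constant, which a third level absorbs.

The example shows why no excitation is needed. If the input and the prediction stay near $(x',\zeta')$ for a long time, the lower nodes receive little mass. They then add little truncation error, and their pivots are rarely replaced.

### 6.1 Discussion

The registers of the filter are the accumulators (15), a few running sums and counters, the current radius and pivots, and lists of bounded length. Only the number of accumulators grows as $\epsilon\to0$. Each step involves evaluating finitely many analytic functions, some linear algebra, and finding one zero of a scalar function. The filter never minimizes over $W$, and it outputs a prediction without forming a weight estimate.

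Theorem 3 is nevertheless an existence result, in exact real arithmetic. The forests come from compactness and Noetherian induction. We give no bound on their size, or on $\mu_0^{-1}$, in terms of a network's architecture, and both may be very large. The recursion contains switching, and we do not claim that it is continuous. Nor do we claim that the exponent $n+1$ is the least possible, or that the gain one is attained at finite order. The proof relies on analyticity, so it does not cover ReLU networks.

## 7 Further Remarks

Theorem 2 also gives average-case guarantees. Suppose in this section that $|f|\le1$ and $|d_i|\le1$. Apply the theorem directly, with $\Omega=W$, $G=f(w,x)-\zeta$, $y_i=d_i$ and $\hat z_i=\zeta_i$. This gives a filter of order $O(k^n)$. Its residual is $r=d-\hat z=e+v$.

**Nonlinear Least Squares**

By (14), for every $w\in W$,

$$\|v\|^2\ge\|r\|^2-2C_0\|r\|\big(1+2^{-k}\|e\|\big)+\|e\|^2\ge\big(1-C_0^24^{-k}\big)\|r\|^2-2C_0\|r\| .$$

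If $C_0^24^{-k}\le\epsilon/2$ with $\epsilon\le1/2$, it follows that

$$\|d-\hat z\|\le(1+\epsilon)\min_{w\in W}\|d-f(w,x)\|+4C_0$$

at every horizon. Thus a filter of order $O(\log^n(1/\epsilon))$ nearly matches the global minimum of a possibly nonconvex least-squares problem.

**Random Disturbances**

Suppose further that each $v_i$ has zero mean given the past and $x_i$. Then $\mathbb E\|e\|^2=\mathbb E\sum_{i<T}r_ie_i$. Since $\|r\|\le2\sqrt T$, (14) yields

$$\mathbb E\|e\|^2\le4C_0\sqrt T+4C_0^24^{-k}T .$$

The long-run mean-square error is therefore exponentially small in $k$.

## 8 Conclusion

For real-analytic models with compact weight and input sets, and for small enough $\mu$, finite-dimensional filters come arbitrarily close to the optimal energy gain of one. The guarantee is global, it needs no excitation, and its cost in memory is polylogarithmic in $1/\epsilon$. Up to an arbitrarily small loss of gain, the combination of robustness and fixed memory that [1] established for LMS therefore extends to all of these nonlinear models.

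## References

[1] B. Hassibi, A. H. Sayed and T. Kailath. H^∞ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44(2):267–280, 1996.

[2] B. Hassibi, A. H. Sayed and T. Kailath. H^∞ optimality criteria for LMS and backpropagation. *Advances in Neural Information Processing Systems* 6, 1994.

[3] B. Hassibi and T. Kailath. H^∞ optimal training algorithms and their relation to backpropagation. *Advances in Neural Information Processing Systems* 7, 1995.

[4] D. P. Helmbold, J. Kivinen and M. K. Warmuth. Relative loss bounds for single neurons. *IEEE Trans. Neural Networks*, 10(6):1291–1304, 1999.

[5] N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *Proc. ICLR*, 2019. arXiv:1806.00952.

[6] W. Liu, P. P. Pokharel and J. C. Príncipe. The kernel least-mean-square algorithm. *IEEE Trans. Signal Processing*, 56(2):543–554, 2008.

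[7] V. Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.

[8] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

[9] E. Bierstone and P. D. Milman. Relations among analytic functions I. *Ann. Inst. Fourier*, 37(1):187–239, 1987.

[10] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics*, 128:79–138, 1988.

[11] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *Proc. AISTATS*, 2005.

[12] A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. *Advances in Neural Information Processing Systems* 32, 2019.

[13] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35:20–35, 2006.

[14] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.

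[15] J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

## A Proof of the Pivot Decomposition

We use three classical facts.

- The convergent real power series in finitely many variables form a Noetherian local ring [15].
- In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $\mathfrak a$ equals $\bigcap_k(\mathfrak a+\mathfrak m^k)$ (Krull's theorem).
- There is no infinite strictly increasing chain of sets $I\subset\mathbb N^N$ satisfying $I+\mathbb N^N=I$ (Dickson's lemma).

Fix $\beta\in\mathbb R^N$ with positive, rationally independent entries. The *leading exponent* of a nonzero series $\sum h_\alpha\omega^\alpha$ is the $\alpha$ that minimizes $\beta\cdot\alpha$ subject to $h_\alpha\ne0$. Exponents always refer to the variable $\omega$.

### A.1 Division and Normalization

**Lemma 2 (Division)** *Let $g,P_1,\ldots,P_m$ be analytic in $(\omega,\tau)$ near $(0,\tau^\circ)$. Suppose that each $P_j(\cdot,\tau^\circ)$ is nonzero, with leading exponent $\alpha_j$, and let $I=\bigcup_j(\alpha_j+\mathbb N^N)$. Then, near $(0,\tau^\circ)$,*

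$$g=\sum_jq_jP_j+R,$$

*where $q_j$ and $R$ are analytic in $(\omega,\tau)$ and $R$ has no exponent in $I$.*

**Proof:** For $t>0$, let $\mathcal B_t$ be the Banach algebra of series with finite norm $\|h\|_{(t)}=\sum|h_\alpha|t^{\beta\cdot\alpha}$. Let $b_j\omega^{\alpha_j}$ be the leading term of $P_j(\cdot,\tau^\circ)$.

Partition $I$ into sets $I_j\subset\alpha_j+\mathbb N^N$. Sorting the monomials of $h$ accordingly gives

$$h=\sum_j(T_jh)\,b_j\omega^{\alpha_j}+T_0h .$$

Here the operators are linear, $T_0h$ has no exponent in $I$, $\|T_0\|\le1$, and $\|T_j\|\le|b_j|^{-1}t^{-\beta\cdot\alpha_j}$. Define

$$K_\tau h=\sum_j(T_jh)\big(P_j(\cdot,\tau)-b_j\omega^{\alpha_j}\big).$$

As $t\to0$, we have $\|P_j(\cdot,\tau^\circ)-b_j\omega^{\alpha_j}\|_{(t)}=o(t^{\beta\cdot\alpha_j})$. Fix $t$ so small that $\|K_{\tau^\circ}\|<1$ and that $g$ and the $P_j$ are analytic $\mathcal B_t$-valued functions of $\tau$ near $\tau^\circ$. Then $h=(1+K_\tau)^{-1}g(\cdot,\tau)$ is analytic in $\tau$ near $\tau^\circ$, and

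$$g=h+K_\tau h=\sum_j(T_jh)P_j+T_0h .$$

Take $q_j=T_jh$ and $R=T_0h$. ∎

**Lemma 3 (Normalization)** *Let $R=\sum_\alpha a_\alpha(\tau)\omega^\alpha$ be analytic near $(0,\tau^\circ)$, with no exponent in $I$. There is a finite set $\mathcal A$, disjoint from $I$, such that near $(0,\tau^\circ)$*

$$R=\sum_{\alpha\in\mathcal A}a_\alpha(\tau)H_\alpha(\omega,\tau),$$

*where $H_\alpha$ is analytic and $H_\alpha-\omega^\alpha$ has no exponent in $\mathcal A\cup I$.*

**Proof:** Finitely many of the nonzero germs $a_\alpha$, indexed by a set $\mathcal A$, generate the ideal of all of them. Let $\mathfrak a$ be the ideal they generate among the germs in $(\omega,\tau)$. Truncation in $\omega$ shows that $R\in\mathfrak a+\mathfrak m^k$ for every $k$. By Krull's theorem, $R=\sum_{\mathcal A}a_\alpha H'_\alpha$ with analytic $H'_\alpha$.

Let $\Lambda$ delete all monomials with exponent in $\mathcal A\cup I$. This preserves convergence and commutes with multiplication by functions of $\tau$. Hence

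$$R=\sum_{\mathcal A}a_\alpha\omega^\alpha+\Lambda R=\sum_{\mathcal A}a_\alpha\big(\omega^\alpha+\Lambda H'_\alpha\big).$$

Take $H_\alpha=\omega^\alpha+\Lambda H'_\alpha$. ∎

### A.2 Construction of the Trees

A *node* is a convergent series $P_\nu(\omega,\xi)$ about a base point $(0,\xi_\nu^\circ)$. A *path* is a nonempty finite list of nodes, each regarded as the parent of the next. For a node $\nu$ we write

$$\tau=\big(\xi,(\pi_\kappa)_{\kappa\preceq\nu}\big),$$

where $\xi$ is a parameter of $\nu$ and $\pi_\kappa$ is a parameter of $\kappa$. Its base value $\tau^\circ$ consists of the corresponding base points.

**Lemma 4 (Finite Trees)** *Every path can be extended by a finite tree rooted at its last node, in such a way that the following holds. There are a radius $\rho>0$ and, for all nodes of the path and the tree, closed boxes $\Xi_\kappa$ with nonempty interior, centred at the base points. Each node $\nu$ of the tree has series $q_{\nu\kappa}$, and for $|\omega|_\infty\le\rho$ and $\tau$ in the product of the boxes, the remainder*

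$$R_\nu=P_\nu(\omega,\xi)-\sum_{\kappa\preceq\nu}q_{\nu\kappa}(\omega,\tau)P_\kappa(\omega,\pi_\kappa)$$

*has these properties.*

*(a) If $\nu$ is a leaf, then $R_\nu=0$.*

*(b) Otherwise there are an analytic vector $a_\nu(\tau)$ and a continuous semialgebraic partition of unity $\{\chi_\lambda\}$ on the unit sphere, indexed by the children of $\nu$. If $a_\nu(\tau)=0$, then $R_\nu=0$. If $a_\nu(\tau)\ne0$, put $\theta=a_\nu(\tau)/|a_\nu(\tau)|$. Then every child $\lambda$ with $\chi_\lambda(\theta)>0$ satisfies*

$$(\tau,\theta)\in\Xi_\lambda,\qquad R_\nu=|a_\nu(\tau)|\,P_\lambda\big(\omega,(\tau,\theta)\big).$$

*All the series converge absolutely on neighbourhoods of these closed domains.*

**Proof:** Associate with the path the set $I=\bigcup(\alpha_\kappa+\mathbb N^N)$, where $\alpha_\kappa$ ranges over the leading exponents of those $P_\kappa(\cdot,\xi_\kappa^\circ)$ that are nonzero. By Dickson's lemma we may use Noetherian induction. So assume the assertion for all paths whose set strictly contains $I$.

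Let $\nu$ be the last node. By Lemma 2, divide $P_\nu(\omega,\xi)$ by those $P_\kappa(\omega,\pi_\kappa)$ that are nonzero at the base point, and give the others the quotient zero. The remainder $R_\nu$ has no exponent in $I$. If it is the zero germ, we make $\nu$ a leaf and take the boxes and the radius small. This case includes $I=\mathbb N^N$.

Otherwise apply Lemma 3 and put $a_\nu=(a_\alpha)_{\alpha\in\mathcal A}$. For each unit vector $\theta^\circ\in\mathbb R^{\mathcal A}$, consider the node

$$P\big(\omega,(\tau,\theta)\big)=\sum_{\alpha\in\mathcal A}\theta_\alpha H_\alpha(\omega,\tau),\qquad\text{based at }(\tau^\circ,\theta^\circ).$$

At its base point this series is nonzero, because its coefficients on $\mathcal A$ are the entries of $\theta^\circ$. It has no exponent in $I$. Appending it to the path therefore strictly enlarges $I$. The induction hypothesis supplies a finite tree rooted at this node, a box around $(\tau^\circ,\theta^\circ)$, a radius, and boxes for the original path.

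Choose finitely many $\theta^\circ$ such that the interiors of the $\theta$-factors of their boxes cover the sphere. The corresponding nodes are the children of $\nu$. Let $\chi_\lambda$ be the distance to the complement of the $\theta$-factor of $\Xi_\lambda$, divided by the sum of these distances over all children.

Finally, keep fixed the boxes of the children and their descendants, and shrink those of the original path. We require that they lie inside the boxes supplied by each child, that the identities of Lemmas 2 and 3 hold on them, and that $\tau$ always lies in the $\tau$-factor of each $\Xi_\lambda$. These are finitely many conditions. Shrinking the boxes of the original path only restricts the range of ancestor pivots, so it preserves (a) and (b) at the children and below. A sufficiently small common radius $\rho$ completes the construction. ∎

### A.3 Proof of Theorem 1

Take analytic coordinates centred at the given point of $\Omega$. For each $z^\circ\in Z$, apply Lemma 4 to the one-node path consisting of $G$, based at $z^\circ$. The interiors of finitely many of the root boxes cover $Z$, and the corresponding trees form our forest. Let $\{\chi_\nu\}$ be a continuous semialgebraic partition of unity on $Z$ subordinate to these boxes. Rescale $\omega$ so that the smallest of the radii becomes one. Then all the $|P_\nu|$, $|a_\nu|$ and $\|q_{\nu\kappa}(\cdot,\tau)\|_1$ are bounded.

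Given $z$ and the pivots, set $c_\nu=\chi_\nu(z)$ and $\xi_\nu=z$ at each root. Proceeding downwards, let $\tau_\nu=(\xi_\nu,(\pi_\kappa)_{\kappa\preceq\nu})$ and $\theta=a_\nu(\tau_\nu)/|a_\nu(\tau_\nu)|$. For each child $\lambda$ of $\nu$, set

$$c_\lambda=c_\nu\,|a_\nu(\tau_\nu)|\,\chi_\lambda(\theta),\qquad \xi_\lambda=(\tau_\nu,\theta),$$

with $c_\lambda=0$ if $a_\nu(\tau_\nu)=0$. At any node of weight zero, including a root, we take $\xi$ to be the centre of the box instead. Define

$$Q_\kappa=\sum_{\lambda\succeq\kappa}c_\lambda\,q_{\lambda\kappa}(\cdot,\tau_\lambda).$$

The bounds (3) follow at once.

By Lemma 4, the functions $g_\lambda$ at the children of $\nu$ are nonnegative fractions of $c_\nu R_\nu$, and they add up to it. Hence

$$g_\nu=\sum_{\kappa\preceq\nu}c_\nu q_{\nu\kappa}p_\kappa+\sum_{\lambda\text{ child of }\nu}g_\lambda , \tag{20}$$

and each child satisfies

$$|g_\lambda|\le|g_\nu|+Cc_\nu\sum_{\kappa\preceq\nu}|p_\kappa| . \tag{21}$$

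At a root $|g_\nu|\le|G|$, so (21) and (3) give (5) by induction. Unwinding (20) gives

$$g_\nu=\sum_{\kappa\succeq\nu}Q_\kappa p_\kappa+\sum_{\kappa\prec\nu}\Big(\sum_{\lambda\succeq\nu}c_\lambda q_{\lambda\kappa}\Big)p_\kappa ,$$

which together with (3) proves (6). At a root the second sum is empty. Since $G$ is the sum of the $g_\nu$ over the roots, (4) follows.

Each of $c_\nu$, $\xi_\nu$ and the coefficients of $Q_\nu$ is a finite composition of semialgebraic maps and functions analytic near closed boxes, so it is tame. Finally, induction from the roots shows that $c_\nu$ is continuous in $z$, and that $\xi_\nu$ is continuous wherever $c_\nu>0$. Indeed, at a point where the parent's weight or its vector $a_\nu$ vanishes, the other factors in $c_\lambda$ are bounded. For the same reason each coefficient of $c_\lambda q_{\lambda\kappa}(\cdot,\tau_\lambda)$ is continuous in $z$, and hence so is each coefficient of $Q_\kappa$. ∎
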